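# The Price of Anonymity: Optimal Validation Set Size for Byzantine-Tolerant Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can screen gradients from untrusted workers on a secret validation set. We determine, up to logarithmic factors, how large this set must be when the workers are anonymous. Suppose that one of every $k$ messages is an accurate gradient, and that gradient noise has variance at most $\sigma^2$ in each direction. Let $T=L\Delta/\epsilon^2$ be the usual number of descent steps needed to reach an $\epsilon$-stationary point of a smooth non-convex loss. In high dimension, the necessary and sufficient number of validation samples is
$$\tilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}\min\{k^2,\sqrt T\}\Big).$$
With authenticated workers, $O(\sigma^2\epsilon^{-2}\log k)$ samples suffice. Our main result is the lower bound. It holds for every server, even one that receives exact honest gradients and has unlimited computation on its samples. The attack traces validation samples from the published models and then makes them useless.

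## 1. Introduction

Byzantine-tolerant training relies either on an honest majority or on trusted data. Zeno++ (Xie et al., 2020) takes the second route in its most demanding form. Its workers are asynchronous and anonymous, any number of them may be faulty, and the server tests their messages on one small validation set throughout training.

The premise is that checking a gradient takes much less data than computing it. For a single message this is true: a directional derivative can be estimated from $\sigma^2/\epsilon^2$ samples, whereas a gradient in $\mathbb R^d$ may need $d$ times as many. The analysis of Zeno++ does not show that this saving survives a training run. It counts only accepted updates, and its error includes the full variance of the validation gradient. We ask how small the validation set can be for the best possible server.

Three features make the question difficult:

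- **Reuse.** Each published model reveals something about the validation set.
- **Anonymity.** A detected liar cannot be expelled, so the attackers can probe the set at every step.
- **The honest message.** The true gradient is always present among the forgeries. Lower bounds for reusing a holdout set therefore do not apply, and for small $k$ their conclusion is false.

The answer depends on whether the attackers have enough messages to fill an interval of length $\epsilon$ at the resolution $\sigma/\sqrt n$ of $n$ validation samples. If they do not, the server can make its decisions across gaps and reveal almost nothing. If they do, progress forces the server to expose its samples. Our contributions are:

- We prove a lower bound of $\tilde\Omega(\sigma^2\epsilon^{-2}\min\{k^2,\sqrt T\})$ for all servers. Under the unrestricted flooding allowed by Zeno++, it becomes $\tilde\Omega(\sigma^2\sqrt{L\Delta}/\epsilon^3)$.
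- We give two short algorithms that together match it, using $O(T)$ rounds in any dimension.
- We separate anonymous from authenticated workers: in long runs the dependence on $k$ is $k^2$ for the former and at most $\log k$ for the latter.

## 2. Related Work

Zeno (Xie et al., 2019), Zeno++ and FLTrust (Cao et al., 2021) score updates on trusted data. Charikar et al. (2017) introduced semi-verified learning, in which a few trusted samples select among untrusted candidates. The closest upper bound we know is due to Liu et al. (2023). For strongly convex losses, sub-exponential noise and a fixed set of honest workers forming a $1/k$ fraction, their bound corresponds to $\tilde O(k\sigma^2/\epsilon^2)$ trusted samples. Karimireddy et al. (2021) showed that ignoring worker identities causes an error floor when there is no trusted data. Canetti et al. (2025) and Ngo and Kim (2026) study how untrusted provers can reduce a verifier's need for data.

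Our lower bound builds on fingerprinting codes (Tardos, 2008) and their use in adaptive data analysis (Hardt and Ullman, 2014; Steinke and Ullman, 2015). We take from them the scheme of scoring and accusing samples. Livni (2022) applied such attacks to oracles that must return accurate gradients. Our setting differs in three ways:

- **The server chooses the queries.** It need not estimate any gradient, and it may publish decoys.
- **The loss is fixed in advance.** The server can inspect its sample losses everywhere, and the attackers cannot alter the loss of a traced sample.
- **The truth lies in a short list.** This produces the term $k^2$.

We also borrow chained hard functions from Carmon et al. (2020), rarely informative samples from Arjevani et al. (2023), and Gauss–Legendre priors for fingerprinting from Nuida et al. (2009). Our $\sqrt T$ upper bound is a direct application of Feldman and Steinke (2017). Our $k^2$ upper bound uses median-of-means comparisons in the style of Lugosi and Mendelson (2019).

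## 3. Model

The objective is $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ on $\mathbb R^d$. The server knows $f$ and holds $n$ independent samples from the unknown distribution $\mathcal D$. It *succeeds* if it outputs $x$ with $\|\nabla F(x)\|\le\epsilon$. Its computation is unrestricted.

**Definition 1 (Threat model).** In each of at most $Q$ rounds, the server publishes a point $x$ and receives a list $g_1,\dots,g_k$. An adversary chooses the list subject to
$$\min_i\|g_i-\nabla F(x)\|\le\tau.$$
The adversary knows $f$, $\mathcal D$, the server's code and all published points. It does not see the validation samples or the server's random bits. Workers are *authenticated* if one fixed, unknown index satisfies the constraint in every round. Unless stated otherwise, they are anonymous, and no such index need exist.

**Remark 1 (Asynchrony).** A round represents $k$ consecutive arrivals. If these always include an honest gradient of bounded age, a server obtains a round by freezing its model and waiting out that age. Conversely, an asynchronous adversary can base each group of $k$ arrivals on the model that was current when the group began. Our lower bound therefore covers servers that update after every message.

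| Notation | Description |
|---|---|
| $n$ | Size of the validation set |
| $k$, $Q$ | Messages per round, maximum number of rounds |
| $\tau$ | Error of the honest gradient |
| $T=L\Delta/\epsilon^2$ | Training horizon |
| $\bar n=1+n\epsilon^2/\sigma^2$ | Effective validation size |

## 4. Methodology

### 4.1 Noisy voting

The first algorithm limits how much each decision reveals. It uses the verification theorem of Feldman and Steinke (2017), specialized to Boolean queries with guess $0$ and their parameters $\rho=1/5$, $\alpha=1/10$.

**Fact 1.** Given $O\big(b\sqrt{\ell\log(1/\delta)}\log(q/\delta)\big)$ samples, where $\delta<1/4$, a mechanism can process $q$ adaptively chosen Boolean functions $\phi$ of $b$ samples, stopping once it has flagged $\ell$ of them. With probability at least $1-\delta$, it flags every processed $\phi$ with $\mathbb E\phi\ge0.9$ and none with $\mathbb E\phi<0.8$.

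**Algorithm 1.** Set $b=\lceil160\sigma^2/\epsilon^2\rceil$, $\ell=\lfloor32T\rfloor+1$, $q=k\ell$ and $x=0$. In each round:

1. For each nonzero $g_i$ in turn, let $e=g_i/\|g_i\|$. Submit the indicator of $\frac1b\sum_{j\le b}\langle\nabla f(x;z_j),e\rangle\ge\epsilon/2$.
2. At the first flag, set $x\leftarrow x-\epsilon e/(4L)$ and end the round. If there is no flag, output $x$.

### 4.2 Gap voting

The second algorithm makes only decisions that the adversary could have predicted. For a unit vector $e$, let $\mathrm{Est}(x,e)$ be the median-of-means estimate of $\langle\nabla F(x),e\rangle$ on the validation set.

**Algorithm 2.** Set $x=0$. In each round:

1. Link two messages if their distance is at most $\epsilon/(4k)$, and form connected components.
2. For $g_i,g_j$ in different components, let $e=(g_i-g_j)/\|g_i-g_j\|$. Say that $g_i$ *beats* $g_j$ if $\mathrm{Est}(x,e)>\langle g_i+g_j,e\rangle/2$.
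3. Find a message that beats everything outside its component, and stop if none exists. Let $g$ be the **first** message of that component in list order.
4. If $\|g\|\le2\epsilon/3$, output $x$. Otherwise set $x\leftarrow x-g/(2L)$.

Step 3 discards the identity of the winner within its component, because that identity could reveal validation noise.

### 4.3 The tracing attack

The hard loss is a chain of stages. To finish a stage, the server must follow a hidden route and then learn a password. The route lies at a random position $\theta$ on a hidden curve between two corners $B$ and $A$ of a cube.

If the route is $A$, a successful server must publish a point near $A$. If the route is $B$, it cannot find $A$. Whether it visits $A$ must therefore depend on $\theta$. The messages offer every locally possible value of $\theta$, so this dependence has to come from the validation samples. That lets the adversary trace them.

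Two further devices complete the attack. First, each sample is unreadable without high-dimensional keys, which appear only in the messages. The adversary adjusts the keys in its forgeries so that traced samples support all candidates equally. Second, $\theta$ takes only $\tilde O(\sqrt{\bar n})$ values, which keeps the list short.

## 5. Theoretical Guarantees

**Assumption 1.** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2.** For every $x$ and unit vector $e$, we have $\mathbb E\nabla f(x;z)=\nabla F(x)$ and $\operatorname{Var}\langle\nabla f(x;z),e\rangle\le\sigma^2$.

Throughout, $k\ge2$, $T\ge2$, $\sigma\ge\epsilon$ and $0<\delta<1/4$. An *instance* is a pair $(f,\mathcal D)$ satisfying both assumptions. Proofs are in the appendix.

### 5.1 Main Results

**Theorem 1 (Lower bound).** There is an absolute constant $C$ with the following property. Let $n,Q\ge1$ and $\Lambda=(C\log(2nQ))^{46}$. Suppose that
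$$T\ge\Lambda\bar n^2\qquad\text{and}\qquad k\ge\Lambda\min\{\sqrt{\bar n},\,1+\epsilon/\tau\},$$
where $\epsilon/0=\infty$. For every server with $n$ samples and $Q$ rounds, there are an instance of dimension at most $\Lambda^3n^8$ and an adversary against which it succeeds with probability at most $1/10$.

**Theorem 2 (Upper bounds).** In every dimension, success with probability at least $1-\delta$ is achieved as follows.

(a) If $\tau\le\epsilon/8$, Algorithm 1 uses at most $33T$ rounds and $O\big(\sigma^2\epsilon^{-2}\sqrt T\log^{3/2}(kT/\delta)\big)$ samples.

(b) If $\tau\le\epsilon/(32k)$, Algorithm 2 uses at most $19T$ rounds and $O\big(\sigma^2\epsilon^{-2}k^2\log(kT/\delta)\big)$ samples.

(c) If $\tau\le\epsilon/12$ and workers are authenticated, $O(kT)$ rounds and $O\big(\sigma^2\epsilon^{-2}\log(k/\delta)\big)$ samples suffice.

Let $n^*$ be the least $n$ with which some $Q$-round server succeeds with probability at least $2/3$ for all dimensions, instances and adversaries.

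**Corollary 1.** Let $Q\ge33T$, and let $\tilde\Theta$ hide powers of $\log(kQ\sigma/\epsilon)$. If $\tau\le\epsilon/(32k)$, then
$$n^*=\tilde\Theta\Big(\frac{\sigma^2}{\epsilon^2}\min\Big\{k^2,\frac{\sqrt{L\Delta}}{\epsilon}\Big\}\Big).$$
If instead $\tau\le\epsilon/8$ and $k\tau/\epsilon\ge(C'\log(kQ\sigma/\epsilon))^{46}$, for a suitable absolute constant $C'$, then $n^*=\tilde\Theta(\sigma^2\sqrt{L\Delta}/\epsilon^3)$.

**Remark 2.** Up to logarithmic factors, a validation set of size $n\ge\sigma^2/\epsilon^2$ supports long runs exactly when
$$k\lesssim\frac{\epsilon}{\tau+\sigma/\sqrt n}.$$
Above this level of flooding, it supports a horizon of only about $\bar n^2$. In particular, the restriction on $\tau$ in Theorem 2(b) is necessary up to logarithms.

**Remark 3 (Scope).** The lower bound uses high dimension, a per-direction variance bound and an adversary that knows $\mathcal D$. It requires $F$ to be $L$-smooth but, unlike the analysis of Zeno++, does not require this of the validation loss. It holds even though the validation data have no distribution shift. We have not optimized the logarithmic factors.

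## 6. Conclusion

A secret validation set can protect training against an anonymous Byzantine majority at a cost independent of the dimension. That cost grows quadratically with the number of messages per honest gradient, until it reaches the square root of the horizon. No server improves on it by more than logarithmic factors. The optimal size for convex losses, and for uniformly smooth sample losses, is not determined here.

# Appendix

## A. Proofs

### A.1 The hard instance

Increase $Q$ by one and regard the output as the last published point. Let $r=\max\{r_0,\lceil100\log_2(nQ)\rceil\}$ for a large absolute integer $r_0$. Below, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $o(1)$ tends to zero with $r$ uniformly in everything else. Set
$$p=\epsilon^2/\sigma^2,\qquad n_0=r^{13}n,\qquad N=\lceil rpn_0\rceil,\qquad J=r^5N^2,$$
$$m=(rn_0J)^2,\qquad M=2^{5r},\qquad \kappa=\sqrt{8rN},\qquad K=\lceil r\kappa\rceil.$$
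Each of $Q,n_0,N,J,m$ is at most $2^{r/10}$. We work with target accuracy $r^{-6}$ and honest error $\tau_0=\tau/(\epsilon r^6)$, and rescale at the end.

**Nodes.** A *corner* is an element of $\{-2,2\}^r$. A *route* is an element of $\{-2,-1,0,1,2\}^r$ with at most one entry outside $\{-2,2\}$. A *word* is a route followed by a corner. There are two kinds of nodes, and in both we call $t$ the *index*:

- *Anchors* $(t,c)$, where $0\le t<J$ and $c$ is a corner.
- *Search nodes* $(t,c,\omega)$, where $1\le t\le J$, $c$ is a corner and $\omega$ is a nonempty prefix of a word.

**Variables.** A point is $x=(q,u,y)$, with $q_t\in\mathbb R^{2r}$ and $u_t\in\mathbb R$ for $1\le t\le J$. Let $\bar q_t$ be the last $r$ coordinates of $q_t$, and fix the constants $\bar q_0=c_0=(2,\dots,2)$.

The vector $y$ consists of blocks in $\mathbb R^m$. Anchors of the same index share a block. Search nodes share a block when they have the same index, the same length $|\omega|$ and the same parity of $\sum_j\omega_j$. Write $y_v$ for the block of node $v$.

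**Loss.** Fix a smooth nondecreasing function $\chi$ that equals $0$ exactly on $(-\infty,0]$ and $1$ exactly on $[1,\infty)$. Define
$$\psi(s)=\chi(4-2|s|),\qquad \varphi(s)=\frac1{1+s^2},\qquad \zeta(s)=\frac{2+\tanh s}3,$$
$$\beta(z)=(1-\|z\|^2)_+^3,\qquad \rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad G_t(u)=\chi(u_t-2)\prod_{t'>t}\big(1-\chi(u_{t'}-1)\big).$$
The weights of the nodes are
$$b_{(t,c)}=\beta(\bar q_t-c)\,\zeta(u_{t+1}),$$
$$b_{(t,c,\omega)}=r^{-2}G_t(u)\,\beta(\bar q_{t-1}-c)\,\varphi(q_{t,|\omega|}-\omega_{|\omega|})\prod_{j<|\omega|}\psi(q_{t,j}-\omega_j).$$
A data point is a vector $Y=(Y_v)_v\in\mathbb R^D$, with one $Y_v\in\mathbb R^m$ per node. Counting nodes gives $D\le2^{4r}$. The loss is
$$f(x;Y)=\mathrm{pen}(q)+\frac{\|u\|^2}{2\sqrt r}+\frac{\|y\|^2}2-\sum_vb_v\langle Y_v,\rho(y_v)\rangle,$$
where $\mathrm{pen}(q)=\frac12\sum_{t,j}\operatorname{dist}(q_{t,j},[-2,2])^2$.

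Call $\omega$ *open* at $q_t$ if $|q_{t,j}-\omega_j|<2$ for all $j<|\omega|$. We use four properties.

**(P1)** Each $b_v$ is $C^2$ with values in $[0,1]$. Where it vanishes, so do its first two derivatives.

**(P2)** Prefixes of length one are open, and so are prefixes of open prefixes. At most $40r^2$ prefixes are open at $q_t$. Indeed, there are $2r$ lengths and five last entries. Among the earlier entries there are at most $3r+1$ choices for a possible entry outside $\{-2,2\}$, and the signs of $q_t$ determine the rest.

**(P3)** At any point, at most one anchor of each index has nonzero weight. At most one $G_t$ is nonzero. Hence all search nodes of nonzero weight have the same $(t,c)$, and their prefixes are open.

**(P4)** Anchor weights have gradient and Hessian of norm $O(1)$. Search weights have gradient $O(r^{-3/2})$, Hessian $O(1/r)$ and $u$-gradient $O(r^{-2})$.

Property (P4) follows from the product rule once $G_t$ has gradient and Hessian $O(1)$. To check this, put $\chi_j=\chi(u_j-1)$ and use $\chi'^2\le2\|\chi''\|_\infty\chi$. The squared gradient of $\prod_j(1-\chi_j)$ is $O\big(\sum_j\chi_j\prod_{l\ne j}(1-\chi_l)\big)$. This sum is the probability that exactly one of several independent events occurs, so it is at most one. The squared off-diagonal Hessian entries sum to $O(1)$ by the same argument with two events. The diagonal entries are bounded.

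**Secrets.** For $1\le t\le J$, draw independent uniform corners $A_t,B_t,c_t$. Move from $B_t$ to $A_t$ one coordinate at a time, using four equal steps per coordinate. Append $c_t$ to each resulting route. This gives words $\omega^0,\dots,\omega^{4r}$, and consecutive words are equal or differ by one in one entry.

For $\theta=h-1+s$, with $h\in\{1,\dots,4r\}$ and $s\in[0,1]$, define the amplitude of $v=(t,c_{t-1},\omega)$ by
$$\lambda_v(\theta)=(1-s)\,\mathbf 1[\omega\preceq\omega^{h-1}]+s\,\mathbf 1[\omega\preceq\omega^h],\tag{1}$$
where $\preceq$ means "is a prefix of".

Draw the $\theta_t$ independently. With probability $1/2$, take $h=4r$ and $s=1$, so that $\theta_t=4r$. Otherwise take $h$ uniform and draw $s$ from the $K$-point Gauss–Legendre rule on $[0,1]$, using its weights as probabilities. This rule has nodes in $(0,1)$ and integrates polynomials of degree $2K-1$ exactly.

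Put $\lambda_v=\lambda_v(\theta_t)$. Let $\lambda'_v\in\{-1,0,1\}$ be the slope of (1) in $s$, except that $\lambda'_v=0$ when $\theta_t=4r$. Anchors $(t,c_t)$ have amplitude one. All remaining nodes have amplitude and slope zero.

Call $v$ *live* if $\lambda_v>0$. Each index has at most $4r$ live search nodes. By the parity rule, no two live nodes share a block of $y$.

**Distribution.** Draw independent *keys* $w_v\sim\mathcal N(0,I_m)$ and set $U_v=\lambda_vw_v/\sqrt m$. Draw $M$ independent standard Gaussian vectors in $\mathbb R^D$ and subtract their average, obtaining $\xi_1,\dots,\xi_M$. Member $i$ of the population has the *record* $\eta_i=U+\xi_i$, with blocks $\eta_{v,i}$.

A *base sample* picks a uniform member $i$ and is independently *informed* with probability $p$. Its value is
$$Y_v=\eta_{v,i}\ \text{ on anchors},\qquad Y_v=p^{-1}\mathbf 1[\text{informed}]\,\eta_{v,i}\ \text{ on search nodes}.$$
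A sample from $\mathcal D$ is the average of $r^{13}$ independent base samples. Its mean is $U$, so $F=f(\cdot;U)$.

Call the construction *regular* if $\frac12\le\|w_v\|/\sqrt m\le2$ for all $v$ and $\frac1M\sum_i\xi_i\xi_i^\top$ has norm at most $2$. This has probability $1-o(1)$. The first condition follows from a chi-square tail bound. The second follows because a standard Gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+z$ except with probability $e^{-z^2/2}$, and centering cannot increase this norm.

Say that $x$ *hits* $c_t$ if $\|\bar q_t-c_t\|<1$. Say that it *visits* $A_t$ if $|q_{t,j}-A_{t,j}|<2$ for all $j\le r$. For each $t$, a point can hit at most one corner and visit at most one corner.

**Lemma 1.** In a regular construction, $F$ is $O(1)$-smooth, $F(0)-\inf F\le3J$, and a base sample has directional gradient variance $O(1/p)$. Every $x$ with $\|\nabla F(x)\|\le r^{-6}$ hits $c_J$.

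*Proof.* The map $\rho$ and its first two derivatives are bounded. Live anchors involve disjoint variables. At any point, at most $4r$ live search nodes contribute, each with Hessian $O(1/r)$. This proves smoothness. Also $F(0)=0$ and $F\ge-2J-8/r$.

Let $\Phi'$ be the derivative of $(b_v\rho(y_v))_v$ along a unit vector. By (P2)–(P4), its anchor part has squared norm $O(1)$, and its search part has squared norm at most $40r^2\cdot O(r^{-3})$. The random part of the directional derivative is $-\langle Y,\Phi'\rangle$. Its anchor part has variance at most $2\|\Phi'\|^2$. Its search part has second moment at most
$$p^{-1}\big[(8r\cdot O(r^{-3/2}))^2+2\|\Phi'\|^2\big]=O(1/p).$$

Now suppose $\|\nabla F(x)\|\le r^{-6}$. For live $v$, put $\alpha_v=\langle U_v,\rho(y_v)\rangle\in[-2,2]$. The gradient in the block $y_v$ is $y_v-b_v\rho'(y_v)U_v$. The symmetric matrix $\rho'(y_v)$ has eigenvalues between $(1+\|y_v\|^2)^{-3/2}$ and $1$. Hence $\|y_v\|\le3$, and taking the inner product with $U_v$ gives
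$$\alpha_v\ge b_v\lambda_v^2/400-2r^{-6}.\tag{2}$$

Call a unit direction $e$ within one block $q_t$ *outward* if $\partial_e\mathrm{pen}\ge0$ and $\partial_eb_v\le0$ for all live $v$. For such $e$, we have $\partial_eF=\partial_e\mathrm{pen}+\sum_{v\text{ live}}\alpha_v|\partial_eb_v|$ and $\sum_{v\text{ live}}|\partial_eb_v|=O(1)$. By (2),
$$\partial_e\mathrm{pen}=O(r^{-6}),\qquad b_v\lambda_v^2|\partial_eb_v|=O(r^{-6})\quad\text{for every live }v.\tag{3}$$

Write $\beta_t=\beta(\bar q_t-c_t)$, so $\beta_0=1$. Let $t$ be the largest index with $\beta_t\ge1/r$. If $t=J$, we are done. Suppose $t<J$.

*Step 1: $\beta_t\ge1/2$.* Otherwise $t\ge1$, and $z=\bar q_t-c_t$ satisfies $0.4<\|z\|<1$. The direction $z/\|z\|$ is outward, since every factor of a live weight involving $\bar q_t$ is centered at $c_t$. The anchor $v=(t,c_t)$ has $b_v=\Omega(1/r)$ and $|\partial_eb_v|=\Omega(r^{-2/3})$. This contradicts (3).

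*Step 2: $G_{t+1}(u)=1$.* By (P3) and (P4), the bound on $\partial F/\partial u_j$ gives
$$u_j/\sqrt r=\alpha_{(j-1,c_{j-1})}\,\beta_{j-1}\,\zeta'(u_j)+O(1/r).$$
For $j>t+1$, this implies $|u_j|\le1$. For $j=t+1$, the coefficient of $\zeta'$ is positive and $\Omega(1)$, by (2) and Step 1. Thus $u_{t+1}\ge-1$. Since $\zeta'=\Omega(1)$ on $[-1,3]$, we must have $u_{t+1}>3$.

*Step 3: the next password is hit.* Consider the two words in (1) for index $t+1$. Suppose some $q_{t+1,j}$ is more than $1/r$ from the interval between their $j$th entries, and take the first such $j$. The coordinate direction $e$ pointing away from that interval is outward. By (3), $|q_{t+1,j}|\le3$.

One of the two words has coefficient at least $1/2$ in (1). Its prefix of length $j$ gives a node with $\lambda_v\ge1/2$ whose $\psi$-factors all equal one. The argument of its $\varphi$-factor has magnitude in $[1/r,5]$. Therefore $b_v=\Omega(r^{-2})$ and $|\partial_eb_v|=\Omega(r^{-3})$, contradicting (3).

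So no such $j$ exists, and $\|\bar q_{t+1}-c_{t+1}\|^2\le1/r$. Then $\beta_{t+1}\ge1/r$, contradicting the choice of $t$. ∎

### A.2 The adversary

The adversary keeps a stage number $t$, initially $1$, a score for each member, initially $0$, and an accused set $I$, initially empty. It also fixes a set $\Sigma\subset[0,1]$, which is one of the following:

- the $K$ quadrature nodes together with $1$;
- when $\tau>0$, the multiples of $1/\lceil1/\tau_0\rceil$ in $[0,1]$.

For each published point $x$, it performs two steps, once each.

**1. Update.** If $t\le J$ and $x$ hits $c_t$, stage $t$ *closes*. Let $a_t$ indicate whether a point answered in stage $t$ visited $A_t$. Add
$$X_{t,i}=\frac{a_t}{\sqrt m}\sum_v\lambda'_v\langle\xi_{v,i},w_v\rangle$$
to the score of every $i\notin I$, where the sum is over search nodes of index $t$. Add to $I$ every member whose score exceeds $12r\sqrt J$. Then begin stage $t+1$.

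**2. Answer in the current stage $t$.** If $t>J$, send the true gradient. Otherwise, for the nodes $v=(t,c_{t-1},\omega)$, define
$$\nu_v=\frac1{\sqrt m}\sum_{i\in I}\eta_{v,i},\qquad R_v=w_v-\lambda_v\nu_v,\qquad U_v(\ell)=\frac{\ell\,(R_v+\ell\nu_v)}{\sqrt m}.$$
For each pair $\omega',\omega''$ of prefixes open at $q_t$, and each $s\in\Sigma$, put
$$\ell_v=(1-s)\mathbf 1[\omega\preceq\omega']+s\mathbf 1[\omega\preceq\omega''].$$
Send $\nabla f(x;\tilde U)$, where $\tilde U_v=U_v(\ell_v)$ on these nodes, $\tilde U_v=U_v$ on all nodes of index below $t$, and $\tilde U_v=0$ elsewhere.

The list is ordered lexicographically by $(\omega',\omega'',s)$. It has at most $1600r^4|\Sigma|$ entries and is padded with zeros to length $k$. As a *fallback*, if no entry is within $\tau_0$ of $\nabla F(x)$, the first is replaced by $\nabla F(x)$. The adversary is therefore always legal.

**Lemma 2.** Suppose the construction is regular, a point answered in stage $t$ hits none of $c_t,\dots,c_J$, and all $\|\nu_v\|\le\sqrt m$. Then the fallback is not used.

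*Proof.* By (P1), anchors of index at least $t$ and search nodes of index above $t$ contribute nothing to $\nabla F(x)$. Nor do search nodes of index $t$ whose prefixes are not open. Take $\omega',\omega''$ to be the longest open prefixes of the two true words. With the true $s$, we get $\ell_v=\lambda_v$ on open prefixes, and $U_v(\lambda_v)=U_v$. For the first choice of $\Sigma$, the list thus contains $\nabla F(x)$.

For the second choice, round $s$ to the grid. The identity
$$U_v(\ell)-U_v=(\ell-\lambda_v)(w_v+\ell\nu_v)/\sqrt m$$
bounds the gradient error by $4r\cdot O(r^{-3/2})\cdot3\tau_0\le\tau_0$. ∎

### A.3 Analysis of the attack

Condition on the server's random bits, and on the members and informed bits of its $n_0$ base samples. These are independent of the construction. Let $S_0$ be the set of sampled members, and $S$ the set of those occurring in an informed sample. Markov's inequality gives $\Pr(|S|>N)\le1/r$, so assume $|S|\le N$.

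Put $S_v=S_0$ for anchors and $S_v=S$ for search nodes. The validation set is determined by the *seen records* $(\eta_{v,i})_{v,\,i\in S_v}$.

In the *ideal game*, only members of $S$ can be accused and there is no fallback. Its transcript depends only on the secrets, keys and seen records. If it ends during a stage, we also score that stage, without counting it as closed. We set $a_t=0$ for stages never begun.

Let $\mathbb P$ be the true law of the construction. We compare it with two laws having the same distribution of secrets:

- Under $\mathbb P_1$, the $\xi_i$ are independent standard Gaussians, without centering.
- Under $\mathbb P_2$, the seen records and auxiliary vectors $Z_v\in\mathbb R^m$ are independent standard Gaussians, independent of the secrets. We set
$$w_v=Z_v+\frac{\lambda_v}{\sqrt m}\sum_{i\in S_v}\eta_{v,i},\qquad \xi_{v,i}=\eta_{v,i}-U_v\quad(i\in S_v).$$

**Lemma 3.** (a) If $E$ depends only on the secrets, the keys and the noise of a fixed set of at most $n_0+1$ members, then $\mathbb P(E)\le2\mathbb P_1(E)$.

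(b) If $E$ depends only on the secrets, keys and seen records, then $\mathbb P(E)\le2\mathbb P_2(E)+o(1)$.

*Proof.* For $a\le n_0+1$ members, one coordinate of the centered noise has covariance $I_a-\mathbf 1\mathbf 1^\top/M$. Its density is at most $(1-a/M)^{-1/2}$ times the standard density. Since $(1-a/M)^{-D/2}\le2$, part (a) follows.

For (b), fix the secrets and consider one coordinate of one node. Put $a=|S_v|$ and $z=a\lambda_v^2/m$. Under both $\mathbb P_1$ and $\mathbb P_2$, the key and seen records are the image of a standard Gaussian vector under a linear map of determinant one. Their Kullback–Leibler divergence is therefore
$$\frac12\mathbb E_1\Big[\sum_i\eta_i^2+\Big(w-\frac{\lambda_v}{\sqrt m}\sum_i\eta_i\Big)^2\Big]-\frac{a+1}2=\frac{(a+z)+(1-z)^2+z-(a+1)}2=\frac{z^2}2.$$
There are at most $5rJ$ live nodes, each with $m$ coordinates. The total divergence is $O(rJn_0^2/m)=o(1)$. Apply Pinsker's inequality and (a). ∎

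Let $\mathcal G$ be the event that $\|\sum_{i\in S'}\eta_{v,i}\|^2\le2Nm$ for every search node $v$ and every $S'\subseteq S$. The Gaussian matrix bound and a union bound over nodes give $\mathbb P_2(\mathcal G)=1-o(1)$.

Call a hit of $c_t$ *premature* if the point was published before stage $t$ began. This includes the point that closed stage $t-1$.

**Lemma 4.** In the ideal game under $\mathbb P_2$, with probability $1-o(1)$ there is no premature hit and stage $J$ does not close.

*Proof.* Let $\mathcal F_t$ be generated by all seen records, together with the secrets and vectors $Z_v$ of index below $t$. It determines $\mathcal G$, the event $E_t$ that stage $t$ begins, all points published before then, and the accused set $I_t$ at that time. The corner $c_t$ is independent of $\mathcal F_t$. Hence a premature hit has probability at most $JQ2^{-r}=o(1)$.

Condition on $\mathcal F_t$, and suppose $\mathcal G\cap E_t$ holds. In stage $t$,
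$$R_v=Z_v+\lambda_v(\theta_t)\mu_v,\qquad \mu_v=\frac1{\sqrt m}\sum_{i\in S\setminus I_t}\eta_{v,i}.\tag{4}$$
The accused members have cancelled from the signal. Each list is a function of the published point and of those $R_v$ whose prefixes are open there. Thus $a_t$ and the event that the stage closes are functions of $(A_t,c_t,R)$.

For fixed $A_t,B_t,c_t$ and any $\theta\in[0,4r]$, let $H(\theta)$ be the probability that $a_t=1$ when $\theta$ is used in (4).

*Step 1: the endpoints.* At $\theta=0$, the published points are independent of $A_t$. So
$$\mathbb E_2[H(0)\mid\mathcal F_t]\le Q2^{-r}.$$

At $\theta=4r$, consider a modified run that never closes the stage and replaces $R_v$ by $Z_v$ whenever $|\omega|>r$. Its points are independent of $c_t$. A live prefix longer than $r$ is open only at points that visit $A_t$. The two runs therefore publish the same points up to and including the first that visits $A_t$ or closes the stage. Hence the stage closes with $a_t=0$ with probability at most $Q2^{-r}$.

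Let $\pi_t$ be the probability that stage $t$ does not close, given $\mathcal F_t$ and $\theta_t=4r$. We have shown
$$\mathbb E_2[H(4r)-H(0)\mid\mathcal F_t]\ge1-\pi_t-2Q2^{-r}.\tag{5}$$
The value $\theta_t=4r$ has probability $1/2$, and at most one stage begins without closing. Therefore
$$\sum_{t\le J}\mathbb E_2[\mathbf 1_{E_t}\pi_t]\le2.\tag{6}$$

*Step 2: a few values of $\theta$ suffice.* Fix a segment $[h-1,h]$. Extend the affine formula (1), and with it $H$, from that segment to all real $\theta$. Using the slopes on that segment, put $W=\sum_v\lambda'_v\langle\mu_v,Z_v\rangle$. This is a centered Gaussian of variance $\kappa_0^2\le4r\cdot2N=\kappa^2$. The Gaussian likelihood ratio gives
$$H(\theta+z)=\mathbb E_\theta\big[a_t\exp(zW-z^2\kappa_0^2/2)\big].$$
So $H$ extends to an entire function, and $H'(\theta)=\mathbb E_\theta[a_tW]$. Differentiating at purely imaginary $z$ shows that $|H'|\le2\kappa e^{1/2}\le4\kappa$ on the strip $|\operatorname{Im}\theta|\le1/\kappa$.

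We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. Then on $[-1,1]$ it is within $2B\varrho^{-j}/(\varrho-1)$ of a polynomial of degree $j$.

Map the segment to $[-1,1]$ and take $\varrho=1+1/\kappa$ and $j=2K-1\ge r\kappa$. The ellipse lies within the image of the strip. Thus $H'$ is within $8\kappa^22^{-r}$ of a polynomial that the quadrature rule integrates exactly. The weights are positive and sum to one, so
$$\big|\mathbb E_sH'(h-1+s)-\big(H(h)-H(h-1)\big)\big|\le16\kappa^22^{-r}\le2^{-r/2}.\tag{7}$$

*Step 3: progress raises the scores.* Summing over search nodes of index $t$, define
$$W_{t,i}=\frac1{\sqrt m}\sum_v\lambda'_v\langle\eta_{v,i},Z_v\rangle,\qquad W_t=\sum_{i\in S\setminus I_t}W_{t,i}.$$
The prior uses the quadrature rule on each segment with probability $1/(8r)$, and $W_t=0$ at $\theta_t=4r$. Sum (7) over segments and apply (5). On $\mathcal G\cap E_t$ this gives
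$$\mathbb E_2[a_tW_t\mid\mathcal F_t]\ge\frac{1-\pi_t-2Q2^{-r}-4r2^{-r/2}}{8r}\ge\frac{1-\pi_t-1/J}{8r}.$$
Let $P_*$ be the $\mathbb P_2$-probability that $\mathcal G$ holds and stage $J$ closes. By (6),
$$\mathbb E_2\Big[\mathbf 1_{\mathcal G}\sum_ta_tW_t\Big]\ge\frac{JP_*-3}{8r}.\tag{8}$$

*Step 4: accusation caps the scores.* For $i\in S$, substituting the definitions under $\mathbb P_2$ gives $X_{t,i}=a_t(W_{t,i}+V_{t,i})$, where
$$V_{t,i}=\sum_v\lambda'_v\lambda_v\,\frac{\langle\eta_{v,i},\sum_{j\in S}\eta_{v,j}\rangle-\|w_v\|^2}{m}.$$
Given the secrets, the inner product has mean $m$ and variance $(|S|+1)m$. The vector $w_v$ is centered Gaussian with covariance $(1+|S|\lambda_v^2/m)I_m$. It follows that $\mathbb E_2|V_{t,i}|=O(r\sqrt{N/m})$. Also $\mathbb E_2W_{t,i}^2\le4r$, so $\mathbb E_2\max_t|W_{t,i}|\le2\sqrt{rJ}$.

A member's score stops changing as soon as it exceeds $12r\sqrt J$. Consequently, on every run,
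$$\sum_{t:\,i\notin I_t}a_tW_{t,i}\le12r\sqrt J+\max_t|W_{t,i}|+2\sum_t|V_{t,i}|.$$
The right side is nonnegative, and by the choice of $m$ its expectation is $O(r\sqrt J)$. Summing over $i\in S$ bounds the left side of (8) by $O(Nr\sqrt J)$. Therefore
$$P_*\le3/J+O(r^2N/\sqrt J)=O(r^{-1/2}).$$
Since $\mathbb P_2(\mathcal G)=1-o(1)$, the lemma follows. ∎

**Lemma 5.** In the ideal game under $\mathbb P$, with probability $1-o(1)$ no member $i\notin S$ has a partial sum $\sum_{t\le t'}X_{t,i}$ above $12r\sqrt J$.

*Proof.* Fix $i\notin S$. Under $\mathbb P_1$, its noise on search nodes is independent of the secrets, keys and transcript. Condition on these, and suppose all $\|w_v\|\le2\sqrt m$. The $X_{t,i}$ are then independent centered Gaussians of variance at most $16r$. The Gaussian maximal inequality bounds the crossing probability by
$$\exp\big(-144r^2J/(32rJ)\big)=e^{-4.5r}.$$
This event involves only the noise of $S_0\cup\{i\}$. Lemma 3(a) and a union bound give $2Me^{-4.5r}=o(1)$. The condition on the keys fails with probability $o(1)$. ∎

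### A.4 Proof of Theorem 1

By Lemmas 3–5, the following hold together in the ideal game with $\mathbb P$-probability $1-o(1)$:

- the construction is regular and $\mathcal G$ holds;
- no hit is premature and stage $J$ does not close;
- no member outside $S$ crosses the threshold.

On this event, the real and ideal games coincide, by induction on the rounds. They make the same accusations. Also $\|\nu_v\|\le\sqrt{2N}\le\sqrt m$, so Lemma 2 excludes the fallback.

The output does not hit $c_J$, since such a hit would be premature or would close stage $J$. By Lemma 1, its gradient has norm above $r^{-6}$. Now remove the conditioning and average over the construction. For large $r_0$, some fixed regular construction makes the server fail with probability at least $9/10$.

It remains to rescale. Let $L_0=O(1)$ be the smoothness bound of Lemma 1, and put $\gamma=\epsilon r^6$. Use the loss
$$\frac{\gamma^2L_0}{L}\,f\Big(\frac{Lx}{\gamma L_0};Y\Big).$$
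Its mean is $L$-smooth, and gradients are multiplied by $\gamma$. The accuracies $r^{-6}$ and $\tau_0$ become $\epsilon$ and $\tau$. The directional variance of a sample is $O(\gamma^2/(pr^{13}))\le\sigma^2$. Since $N\le r^{14}\bar n$, the initial gap is at most
$$3J\gamma^2L_0/L=O(r^{45}\bar n^2)\,\epsilon^2/L.$$

For large $C$ we have $\Lambda\ge r^{46}$, so this gap is at most $\Delta$. The two choices of $\Sigma$ give lists of length $O(r^{13}\sqrt{\bar n})$ and $O(r^{10}(1+\epsilon/\tau))$. The shorter has length at most $k$. Finally, $N\le r^{14}n$ gives $d=O(rJm)\le\Lambda^3n^8$. ∎

### A.5 Proof of Theorem 2

We use three elementary facts.

(i) If $\|g-\nabla F(x)\|\le\tau$ and $g\ne0$, then $\langle\nabla F(x),g/\|g\|\rangle\ge\|\nabla F(x)\|-2\tau$.

(ii) For fixed $(x,e)$, median-of-means has error $O(\sigma\sqrt{\log(1/\delta')/n})$ with probability at least $1-\delta'$, provided $n$ exceeds a constant multiple of $\log(1/\delta')$.

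(iii) If Step 4 of Algorithm 2 always receives $g$ within $\epsilon/3$ of $\nabla F(x)$, it succeeds within $18T+1$ rounds. Indeed, any output has gradient norm at most $\epsilon$. Each update has $\langle\nabla F(x),g\rangle\ge\|g\|^2/2$, so it lowers $F$ by at least $\|g\|^2/(8L)>\epsilon^2/(18L)$.

**(a)** By Chebyshev's inequality, the average in Algorithm 1 deviates from $\langle\nabla F(x),e\rangle$ by $\epsilon/4$ or more with probability at most $0.1$ on fresh samples. Work on the event of Fact 1. A flagged direction then has $\langle\nabla F(x),e\rangle>\epsilon/4$, so its step lowers $F$ by more than $\epsilon^2/(32L)$. There are thus fewer than $32T$ flags. If $\|\nabla F(x)\|>\epsilon$, then by (i) the honest direction has inner product at least $3\epsilon/4$, and the round produces a flag. The output is therefore $\epsilon$-stationary.

**(b)** All messages within $\tau$ of $\nabla F(x)$ lie in one component, which we call the *true* component. Its diameter is below $\epsilon/4$, so each of its messages is within $\epsilon/3$ of $\nabla F(x)$.

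Fix the adversary's random bits. Consider an imaginary server that always takes the first message of the true component. Its run is independent of the validation set and succeeds within $18T+1$ rounds by (iii). This run determines at most $k^2(18T+1)$ pairs $(x,e)$ for Step 2. By (ii) and a union bound, with probability at least $1-\delta$ all their estimates have error at most $\epsilon/(16k)$.

In any round of this run, let $g^*$ be a message within $\tau$ of $\nabla F(x)$, and let $g$ lie outside the true component. For $e=(g^*-g)/\|g^*-g\|$,
$$\Big\langle\nabla F(x)-\frac{g^*+g}2,\,e\Big\rangle>\frac\epsilon{8k}-\tau>\frac\epsilon{16k}.$$
So $g^*$ beats $g$, and $g$ does not beat $g^*$. Step 3 therefore selects the true component. By induction, Algorithm 2 reproduces the imaginary run.

**(c)** For each index $i$, run the descent in (iii) from $0$ with target $\epsilon/4$, trusting worker $i$, for at most $288T+1$ rounds. Let $x_i$ be the endpoint. The honest index gives $\|\nabla F(x_i)\|\le\epsilon/4$.

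Publish each $x_i$ once more, and compute $\mathrm{Est}(x_i,g/\|g\|)$ for every nonzero reply $g$. No published point depends on the validation set. By (ii), all of these at most $k^2$ estimates have error below $\epsilon/4$ with probability at least $1-\delta$. Output an endpoint whose estimates are all at most $\epsilon/2$. The honest endpoint qualifies, and by (i) no endpoint with gradient norm above $\epsilon$ does. ∎

### A.6 Proof of Corollary 1

Theorem 2 gives the upper bounds. It also shows that, at $n=n^*$, the factor $\Lambda$ is $O(\log^{46}(kQ\sigma/\epsilon))$.

Next take $d=1$, $f(x;z)=Lx^2/2+zx$ and $z\sim\mathcal N(\pm2\epsilon,\sigma^2)$. Both signs give instances, since $T\ge2$. The list $(Lx+2\epsilon,\,Lx-2\epsilon)$, padded to length $k$, is legal for both, and their sets of $\epsilon$-stationary points are disjoint. A successful server must therefore determine the sign from its samples. Pinsker's inequality gives $n^*\epsilon^2/\sigma^2\ge1/36$. Hence $\bar n\le37n^*\epsilon^2/\sigma^2$ at $n=n^*$.

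Finally, one of the two hypotheses of Theorem 1 must fail at $n=n^*$. Thus $\bar n>\min\{k^2/\Lambda^2,\sqrt{T/\Lambda}\}$, which proves the first claim. In the second regime, $k\ge\Lambda(1+\epsilon/\tau)$ for large $C'$. The hypothesis on $T$ must then be the one that fails, so $\bar n>\sqrt{T/\Lambda}$. ∎
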